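\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{\|#1\|_{\star}}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1:}}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

\title{The Cost of One Switch in Push-Sum Based\\ Distributed Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the heterogeneous algorithm of Lin and Liu, each agent decides at every iteration whether to take its subgradient step before or after communicating. Their error bounds do not depend on these decisions, and they expected the idea to extend to stochastic gradients. This paper determines the cost of that extension for strongly convex quadratic functions, their stepsize $2/(\bar\lambda t)$, and fixed directed graphs whose push-sum weights are stationary from the second iteration on. Let $K$ be the largest local curvature, normalized by the push-sum weight and the average strong convexity constant $\bar\lambda$. Every switching signal gives the rate $O(1/t)$, but the time needed to settle varies exponentially. If no agent changes its order, and the agents that step first have self-weights at least $1/2$, this time is polynomial in the network and curvature parameters. On every such network whose mixing time is smaller than $K$ by a sufficiently large logarithmic factor, one deviation by one agent raises it to $e^{\Omega(K)}$ for explicit scalar costs. When all self-weights are at least $1/2$, a single permanent switch or random switching does the same, and the order of the exponent is optimal. The threshold $1/2$ is also optimal: below it, gradient-push can be exponentially slower than push-gradient on three agents.
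\end{abstract}

\section{Introduction}

An iteration of a distributed gradient method consists of a local gradient step and a round of communication, and these can be performed in two orders. With doubly stochastic weights, communicating first gives the method of \cite{nedic09}, and stepping first gives the adapt-then-combine strategy, which is known to have the better stability properties in constant-stepsize estimation \cite{tu}. Over unbalanced directed graphs, communication is carried out by push-sum \cite{kempe}. Stepping first then gives (sub)gradient-push \cite{no15,no16}, and the opposite order is called push-(sub)gradient.

Lin and Liu \cite{linliu,hetero} observed that the agents need not agree on an order. Using the absolute probability sequence of push-sum, they showed that the network average obeys the same recursion however the agents switch between the two orders. For bounded subgradients they obtained an $O(1/\sqrt T)$ bound over $T$ steps, valid for all switching signals and nearly equal to their bound for subgradient-push. They also gave an $O(1/t)$ bound for stochastic gradient-push with smooth strongly convex costs, using a stepsize that does not depend on the graph \cite[Theorem 5]{linliu}. In \cite[Section 5]{linliu} they stated the expectation that free switching works for stochastic gradients as well.

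The constant in their $O(1/t)$ bound contains a bound on the whole trajectory, whose finiteness comes from \cite[Theorem 2]{no16}. That bound can be very large, because the first steps overshoot. The polynomial transient time proved in \cite{pu} for doubly stochastic weights avoids the overshoot by shifting the stepsize according to the condition number. The network independence established in \cite{spir} is asymptotic, and the recent lower bounds of \cite{wang} concern the speedup of push-pull with constant stepsizes. For a single agent, untuned stepsizes are known to put exponential factors into upper bounds \cite{bach}, and \cite{yang} proves an exponential lower bound for general smooth functions. None of these works compares fixed orders with switching ones. We therefore ask:

\begin{center}
\begin{minipage}{0.92\linewidth}\centering
{\em How much slower can stochastic gradient methods over push-sum become\\ when the agents are free to change their order of operations?}
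\end{minipage}
\end{center}

We show that the loss is exponential, and that one change by one agent suffices. We work with quadratic costs and a fixed graph whose push-sum weights are stationary after the first iteration. In this setting, Theorem~\ref{thm:any} confirms the $O(1/t)$ rate for all switching signals, with a constant exponential in a normalized curvature $K$. Theorem~\ref{thm:fixed} replaces the exponential by a polynomial, after polynomially many iterations, when the orders are fixed and each agent that steps first has self-weight at least $1/2$. Theorem~\ref{thm:switch} shows that a single deviation brings the exponential back on every network that mixes fast compared with $K$. Theorem~\ref{thm:half} shows that $1/2$ cannot be lowered. It also gives examples in which stepping first, usually the preferred order, is exponentially worse than communicating first. To our knowledge, neither the polynomial bound nor these separations were known.

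The size of the overshoot does not explain these results. In the instances of Theorem~\ref{thm:switch}, the iterates become exponentially large with or without switching, so any bound that goes through the supremum of the trajectory is exponential. What matters is whether the overshoot cancels in the network average, which forgets errors only at a polynomial rate. We prove the cancellation with a quadratic Lyapunov function, weighted by the absolute probability vector as in \cite{linliu}, but applied to the \emph{generating function} of the gradient steps. We return to the time domain through a contour of the type used in singularity analysis \cite{flajolet}. The lower bound combines this estimate with the classical Chebyshev approximation of monomials \cite{newman,sv}.

\section{Heterogeneous Stochastic Gradient}\label{sec:model}

Let $n\ge2$ agents communicate over a fixed, strongly connected directed graph with a self-arc at every vertex. Let $W=[w_{ij}]$ be a column stochastic matrix with $w_{ij}>0$ exactly when $j$ sends to $i$. There is a unique positive probability vector $\pi$ with $W\pi=\pi$. The agents seek the minimizer $z^*\in\R^d$ of $\frac1n\sum_i f_i$. For $t\ge1$ they compute
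\begin{align}
x_i(t+1)&=\sum_{j}w_{ij}\big[x_j(t)-\alpha(t)\sigma_j(t)\tilde g_j(t)\big]-\alpha(t)\big(1-\sigma_i(t)\big)\tilde g_i(t),\label{eq:x}\\
y_i(t+1)&=\sum_j w_{ij}y_j(t),\qquad z_i(t)=x_i(t)/y_i(t),\label{eq:y}
\end{align}
where $\tilde g_i(t)=\nabla f_i(z_i(t))+\omega_i(t)$ is a noisy gradient and $\sigma_i(t)\in\{0,1\}$ is the switching signal of agent $i$. This is the algorithm of \cite[Section 5]{linliu} with stochastic gradients. The choice $\sigma\equiv\1$ is gradient-push, and $\sigma\equiv0$ is push-gradient. Two assumptions are in force throughout the paper.

\begin{assumption}\label{as:cost}
Each $f_i$ is quadratic with Hessian $H_i$, where $\lambda_iI\preceq H_i\preceq\gamma_iI$ and $\lambda_i>0$. The noise $\omega_i(t)$ has zero mean given the history up to the computation of $z(t)$, and $\|\omega_i(t)\|\le c_i$. The stepsize is $\alpha(t)=2/(\bar\lambda t)$, where $\bar\lambda=\frac1n\sum_i\lambda_i$.
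\end{assumption}

\begin{assumption}\label{as:y}
Either $y(1)=n\pi$, or $y(1)=\1$ and $W\1=n\pi$.
\end{assumption}

The stepsize is that of \cite[Theorem 5]{linliu}. For scalar costs we always take $\lambda_i=\gamma_i=H_i$. Assumption~\ref{as:y} gives $y(t)=n\pi$ for $t\ge2$. With the standard initialization $y(1)=\1$, it covers all doubly stochastic matrices and some unbalanced ones (see Section~\ref{sec:cases}). With the stationary initialization, an instance of the general initial weights in \cite[Section 6]{linliu}, it covers every $W$.

Let the \emph{mixing time} $\theta$ be the least positive integer such that $|[W^\theta]_{ij}-\pi_i|\le\pi_i/2$ for all $i,j$. Define
\[
\eta=\min_i n\pi_i,\quad K=\max_i\frac{2\gamma_i}{\bar\lambda n\pi_i},\quad \Lambda=\frac{n\theta K}{\eta},\quad
\Delta=\max_i\Big(\|z_i(1)-z^*\|+\frac{\|\nabla f_i(z^*)\|+c_i}{\bar\lambda}\Big).
\]
Then $\eta\le1$, $K\ge2$ and $\Lambda\ge4$. The \emph{settling time} is the least $T$ such that $\E\|z_i(t)-z^*\|^2\le\Delta^2/2$ for all $i$ and all $t\ge T$.\footnote{We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The letter $C$ denotes an absolute constant whose value may change between occurrences. We do not optimize constants or degrees of polynomials.}

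\begin{theorem}\label{thm:any}
Under Assumptions~\ref{as:cost} and~\ref{as:y}, for all switching signals, including those that depend on the history, and for all $i$ and $t\ge1$,
\[
\E\|z_i(t)-z^*\|^2\le \Lambda^{CK}\Delta^2/t .
\]
If $w_{ii}\ge1/2$ for all $i$, then $\Lambda^{CK}$ can be replaced by $\Lambda^Ce^{2K}$.
\end{theorem}

The proof uses standard techniques. Its notation and estimates are needed in all later sections.

\subsection{Analysis}

Let $S=[s_{ij}]$ with $s_{ij}=w_{ij}\pi_j/\pi_i$. This matrix is row stochastic and satisfies $\pi^\top S=\pi^\top$, which is the stationary case of \cite[Proposition 2]{linliu}. We let $n\times n$ matrices act blockwise on $u=(u_1,\dots,u_n)$, $u_i\in\mathbb C^d$, and write
\[
\av u=\sum_i\pi_iu_i,\qquad \|u\|_1=\sum_i\pi_i\|u_i\|,\qquad (u,v)=\sum_i\pi_iu_i^*v_i,\qquad\|u\|_2=(u,u)^{1/2}.
\]
Thus $\|u\|_1\le\|u\|_2$, and $S$ is nonexpansive in both norms. The matrix $\Pi=\1\pi^\top$ is an orthogonal projection for $(\cdot,\cdot)$.

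Put $e_i(t)=z_i(t)-z^*$. Dividing \eqref{eq:x} by $n\pi_i$ gives, for $t\ge2$,
\begin{equation}\label{eq:rec}
e(t+1)=Se(t)-\tfrac1tM(t)\big(Be(t)+\xi(t)\big),\qquad M(t)=I-\Sigma(t)+S\Sigma(t).
\end{equation}
Here $\Sigma(t)=\mathrm{diag}(\sigma_i(t))$, the matrix $B$ is block diagonal with blocks $B_i=2H_i/(\bar\lambda n\pi_i)$, and $\xi_i(t)=2(\nabla f_i(z^*)+\omega_i(t))/(\bar\lambda n\pi_i)$. The average $\av{\xi(t)}$ has zero conditional mean. We have $\|B_i\|\le K$, and $\bar B=\sum_i\pi_iB_i$ satisfies $2I\preceq\bar B\preceq KI$. In the analysis we allow any $\sigma_i(t)\in[0,1]$. For all such values,
\[
\Pi M(t)=\Pi,\qquad\|M(t)\|_1\le1,\qquad\|M(t)\|_2\le2 .
\]
The vector $z_i(2)$ differs from a convex combination of the $z_j(1)$ by at most $\alpha(1)\sum_j\|\tilde g_j(1)\|/\eta\le n(K+2)\Delta/\eta$. Together with the definition of $\xi$, this gives
\begin{equation}\label{eq:data}
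\|e_i(2)\|\le3\Lambda\Delta,\qquad\|\xi_i(t)\|\le2\Delta/\eta .
\end{equation}

The definition of $\theta$ says that $|[S^\theta]_{ij}-\pi_j|\le\pi_j/2$. So if $\av u=0$, every block of $S^\theta u$ has norm at most $\|u\|_1/2$, and
\begin{equation}\label{eq:mix}
\|S^ju\|_p\le2^{-\lfloor j/\theta\rfloor}\|u\|_p,\qquad p=1,2 .
\end{equation}
For such $u$, the norm $\tn u=\sum_{j\ge0}\|S^ju\|_1$ satisfies $\|u\|_1\le\tn u\le2\theta\|u\|_1$ and $\tn{Su}=\tn u-\|u\|_1$. From now on let
\[
N=\lceil100\,\theta K\rceil,\qquad \delta(t)=(I-\Pi)e(t),\qquad K_0=\sum_i\pi_i\|B_i\|\le K .
\]
Note that $200\le N\le\Lambda^4$. Apply $\Pi$ and $I-\Pi$ to \eqref{eq:rec}, and use $\|I-\Pi\|_1\le2$ and $\|Be\|_1\le K\|\delta\|_1+K_0\|\av e\|$. For $t\ge N$ we obtain
\begin{align}
\av{e(t+1)}&=\big(I-\bar B/t\big)\av{e(t)}-\av{B\delta(t)}/t-\av{\xi(t)}/t,\label{eq:mean}\\
\tn{\delta(t+1)}&\le\tn{\delta(t)}-\tfrac{24}{25}\|\delta(t)\|_1+\tfrac{4\theta}t\big(K_0\|\av{e(t)}\|+\|\xi(t)\|_1\big).\label{eq:dis}
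\end{align}

\begin{lemma}\label{lem:late}
Let $T\ge N^2$. Suppose that \eqref{eq:rec} holds for $t\ge T$ with inputs satisfying $\|\xi(t)\|_1\le X$ and $\E[\av{\xi(t)}\mid e(t)]=0$. Then
$\E\|e(t)\|_1^2\le N^2\big(X^2+T\,\E\|e(T)\|_1^2\big)/t$ for all $t\ge T$.
\end{lemma}

\pf{Lemma~\ref{lem:late}}
Let $a(t)$ and $b(t)$ be the root mean squares of $\|\av{e(t)}\|$ and $\tn{\delta(t)}$, and let $A=2\theta X+4\theta K(T\,\E\|e(T)\|_1^2)^{1/2}$. We claim that $a(t)\le A/\sqrt t$ and $b(t)\le A/(K\sqrt t)$. This holds at $t=T$. If it holds at $t$, then \eqref{eq:mean} and \eqref{eq:dis} give
\begin{align*}
a(t+1)^2&\le\Big[\Big(1-\frac2t\Big)a(t)+\frac Ktb(t)\Big]^2+\frac{X^2}{t^2}\le A^2\Big[\frac{(t-1)^2}{t^3}+\frac1{4t^2}\Big]\le\frac{A^2(t-1)}{t^2}\le\frac{A^2}{t+1},\\
b(t+1)&\le\frac A{K\sqrt t}\Big[1-\frac1{3\theta}+\frac{4\theta K^2}t+\frac{2K}{\sqrt t}\Big]\le\frac A{K\sqrt t}\Big[1-\frac1{4\theta}\Big]\le\frac A{K\sqrt{t+1}},
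\end{align*}
where we used $t\ge10^4\theta^2K^2$. The claim follows by induction. Hence $\E\|e(t)\|_1^2\le4A^2/t$, which implies the lemma.
\done

\pf{Theorem~\ref{thm:any}}
Let $P\ge1$ bound the $\|\cdot\|_1$ norm of every product of consecutive matrices $S-M(t)B/t$ with $2\le t<N^2$. By \eqref{eq:rec} and \eqref{eq:data}, $\|e(t)\|_1\le\Lambda^CP\Delta$ for $t\le N^2$. Lemma~\ref{lem:late} and $\|e_i\|\le(n/\eta)\|e\|_1$ then yield
\begin{equation}\label{eq:P}
\E\|e_i(t)\|^2\le\Lambda^CP^2\Delta^2/t,\qquad t\ge1 .
\end{equation}
Each factor has norm at most $1+K/t$, so we can take $P=N^{2K}$.

Now let all $w_{jj}\ge1/2$, and consider a vector whose only nonzero block is $u_j$. Its image under $S-M(t)B/t$ has norm $\pi_j\|(I-B_j/t)u_j\|$ if $\sigma_j(t)=1$. If $\sigma_j(t)=0$, the norm is $\pi_j\|(w_{jj}I-B_j/t)u_j\|+\pi_j(1-w_{jj})\|u_j\|$. Both are at most $\max\{1,K/t\}\pi_j\|u_j\|$. Since $\prod_{t\le K}(K/t)\le e^K$, we can take $P=e^K$.
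\done

\section{Fixed Orders}

In this section every agent keeps one order forever, although different agents may use different orders. We impose one local condition.

\begin{definition}
A vector $\sigma\in[0,1]^n$ is admissible if $w_{ii}\ge1/2$ whenever $\sigma_i>0$.
\end{definition}

Push-gradient is admissible for every $W$. If all self-weights are at least $1/2$, then all $2^n$ assignments of orders are admissible.

\begin{theorem}\label{thm:fixed}
Under Assumptions~\ref{as:cost} and~\ref{as:y}, if $\sigma(t)$ is constant and admissible, then for all $i$ and all $t\ge\Lambda^C$,
\[
\E\|z_i(t)-z^*\|^2\le\Lambda^C\Delta^2/t .
\]
\end{theorem}

The theorem does not assert that the iterates are small before time $\Lambda^C$. To see the mechanism, consider the scalar recursion $x(t+1)=(w-K/t)x(t)$, $x(1)=1$, with $0<w<1$ and $K/w$ an integer. It describes a push-gradient agent that receives nothing and sends out $(1-w)x(t)$. Here $\sum_tx(t)s^{t-1}=(1-ws)^{K/w-1}$. So $\sum_t|x(t)|$ is exponentially large, while $\sum_tx(t)$ is exponentially small. We show that enough of this cancellation survives on an arbitrary network with noncommuting Hessians.

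\subsection{A Key Property}

Let $R(s)=(I-sS)^{-1}$. The next lemma is a coordinatewise form of the standard fact that the average of the identity and a nonexpansive map is firmly nonexpansive.

\begin{lemma}\label{lem:acc}
For $s\in[0,1)$ and real $v$, we have $(v,R(s)v)\ge\sum_{i:\,w_{ii}\ge1/2}\pi_i\|v_i\|^2$.
\end{lemma}

\pf{Lemma~\ref{lem:acc}}
Denote the right side by $q(v)$, and put $u=R(s)v$ and $u'=(I-S)u$. Since $\pi^\top S=\pi^\top$, we have $(u',u)=\frac12\sum_{i,j}\pi_is_{ij}\|u_i-u_j\|^2$. The Cauchy--Schwarz inequality gives $\|u'_i\|^2\le(1-s_{ii})\sum_js_{ij}\|u_i-u_j\|^2$. As $s_{ii}=w_{ii}$, it follows that $(u',u)\ge q(u')$. Finally $v=(1-s)u+su'$, so by convexity $(v,u)\ge(1-s)q(u)+sq(u')\ge q(v)$.
\done

Let $r=N^{-2}$ and $\mathcal A=[0,1]\cup\{s\in\mathbb C:|s-1|\le r\}$.

\begin{proposition}\label{prop:key}
Let $\sigma\in[0,1]^n$ be admissible, and let $M$ be the corresponding matrix. Suppose that
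\begin{equation}\label{eq:aux}
e(1)=v(1),\qquad e(t+1)=(S-MB/t)e(t)+v(t+1),\quad t\ge1,
\end{equation}
where the $v(t)$ are real and vanish for $t>N^2$. Put $F(s)=\sum_tv(t)s^{t-1}$, $\varphi=\max_{\mathcal A}\|F\|_2$ and $\psi=\sum_t\|v(t)\|_2$. Then
\[
\|e(N^6)\|_2\le N^{13}\varphi+e^{-N}\psi\le4N^{13}\psi .
\]
\end{proposition}

\pf{Proposition~\ref{prop:key}}
The second inequality holds because $\varphi\le(1+r)^{N^2}\psi\le3\psi$. For the first, let $T=N^6$. Since $e(t)$ grows at most polynomially in $t$, the series
\[
\mathcal E(s)=\sum_{t\ge1}e(t)s^{t-1},\qquad Q(s)=\sum_{t\ge1}\frac{Be(t)}ts^t
\]
converge for $|s|<1$. By \eqref{eq:aux}, $\mathcal E=F+sS\mathcal E-MQ$. Therefore
\begin{equation}\label{eq:ode}
\mathcal E=R\,(F-MQ),\qquad Q'=BR\,(F-MQ),\qquad Q(0)=0 .
\end{equation}
Write $R(s)=\Pi/(1-s)+Z(s)$ with $Z(s)=\sum_{j\ge0}s^jS^j(I-\Pi)$. By \eqref{eq:mix} and $(1+2r)^\theta\le1.01$, the function $Z$ is holomorphic for $|s|<1+2r$, and $\|Z\|_2\le3\theta$ there. The linear differential equation \eqref{eq:ode} thus extends $Q$ and $\mathcal E$ holomorphically to the simply connected set $\mathcal D=\{|s|<1+2r\}\setminus[1,\infty)$. Put $U=B^{-1/2}Q$. We bound the solution in three regions and then integrate.

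\emph{The real interval.} For $0<s<1$ let $D=I-\Sigma+\Sigma/s$. This diagonal matrix commutes with $B$, is nonincreasing in $s$, and satisfies $I\preceq D\preceq I/s$. From $RS=(R-I)/s$ we get
\[
RM=(R-\Sigma_s)D,\qquad\Sigma_s=\mathrm{diag}\Big(\frac{\sigma_i}{\sigma_i+s(1-\sigma_i)}\Big).
\]
The entries of $\Sigma_s$ lie in $[0,1]$ and vanish when $w_{ii}<1/2$. So Lemma~\ref{lem:acc} shows that $R-\Sigma_s$ has a nonnegative quadratic form. Consider the Lyapunov function $V(s)=(U,DU)$, which tends to $0$ as $s\downarrow0$. With $h=DB^{1/2}U$ and $0<s\le1-r$,
\[
V'\le2(DU,U')=2(h,RF)-2\big(h,(R-\Sigma_s)h\big)\le2\sqrt{KV/s}\;\varphi/r .
\]
Integrating this inequality for $\sqrt V$ gives
\begin{equation}\label{eq:real}
\|U(1-r)\|_2\le\sqrt{V(1-r)}\le2\sqrt KN^2\varphi .
\end{equation}

\emph{Points near $1$.} Let $s\in\mathcal D$ with $1/T\le|s-1|\le r$. Join $1-r$ to $s$ inside $\mathcal D$ by an arc of the circle of radius $r$ about $1$, followed by a segment directed toward $1$. This path has length at most $5r$, and $\|R\|_2\le T+3\theta\le2T$ on it. Because $\Pi M=\Pi$,
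\[
U'=-\frac{GU}{1-s}-B^{1/2}ZMB^{1/2}U+B^{1/2}RF,\qquad G=B^{1/2}\Pi B^{1/2}.
\]
The operator $G$ is self-adjoint and positive semidefinite. If $l$ denotes arclength, the first term contributes $2(U,GU)\frac d{dl}\ln|1-s|\le0$ to $\frac d{dl}\|U\|_2^2$. Hence $\frac d{dl}\|U\|_2\le6\theta K\|U\|_2+2T\sqrt K\varphi$. By \eqref{eq:real}, Gr\"onwall's inequality and $e^{30\theta Kr}\le2$, we get $\|U(s)\|_2\le\sqrt K(4N^2+20N^4)\varphi\le\sqrt KT\varphi$. Then \eqref{eq:ode} gives
\begin{equation}\label{eq:near}
\|\mathcal E(s)\|_2\le2T(1+2KT)\varphi\le5KT^2\varphi .
\end{equation}

\emph{The outer circle.} Let $s=(1+r/2)\zeta$ with $|\zeta|=1$ and $|s-1|>r$, so that $|\zeta-1|\ge r/2$. For $a\ge0$ we have $|\zeta-1|\le|1-a|+|a\zeta-1|\le2|a\zeta-1|$. The segment $[0,s]$ therefore lies in $\mathcal D$ at distance at least $r/4$ from $1$. On it, $\|R\|_2\le5N^2$ and $\|F\|_2\le2\psi$, so $\|Q'\|_2\le10KN^2(\psi+\|Q\|_2)$. Gr\"onwall's inequality gives $\psi+\|Q(s)\|_2\le e^{N^3}\psi$. Since $|s|^{-T}\le e^{-N^4/4}$,
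\begin{equation}\label{eq:far}
|s|^{-T}\|\mathcal E(s)\|_2\le10N^2e^{N^3-N^4/4}\psi\le\tfrac12e^{-N}\psi .
\end{equation}

\emph{Integration.} Let $\Gamma\subset\mathcal D$ be the boundary of $\{s:|s|<1+r/2,\ \mathrm{dist}(s,[1,\infty))>1/T\}$. Its length is at most twice that of the unit circle. Cauchy's formula for the coefficient of $s^{T-1}$ thus gives $\|e(T)\|_2\le2\max_\Gamma|s|^{-T}\|\mathcal E(s)\|_2$. At points of $\Gamma$ with $|s-1|\le r$, the bound \eqref{eq:near} applies and $|s|^{-T}\le(1-1/T)^{-T}\le4$. At all other points \eqref{eq:far} applies. As $40K\le N$, the proposition follows.
\done

\pf{Theorem~\ref{thm:fixed}}
Let $e'$ solve \eqref{eq:aux} with $v(1)=0$, $v(2)=e(2)$ and $v(t+1)=-M\xi(t)/t$ for $2\le t<N^2$. By \eqref{eq:data} and Proposition~\ref{prop:key}, $\|e'(N^6)\|_1\le\Lambda^C\Delta$ for every realization of the noise. Apply Lemma~\ref{lem:late} to $e'$ with $T=N^6$ and $X=0$. The difference $e-e'$ vanishes at time $N^2$ and satisfies \eqref{eq:rec} afterward, so the lemma applies to it with $T=N^2$ and $X=2\Delta/\eta$. Adding the two bounds and using $\|e_i\|\le(n/\eta)\|e\|_1$ proves the theorem for $t\ge N^6$.
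\done

\section{Switching Orders}

We next show that Theorem~\ref{thm:fixed} does not tolerate even one change of order. The network is arbitrary, subject to a condition on its mixing time. Choose an agent $k$ with $n\pi_k=\eta$ and a number $\gamma\ge16$. Consider the scalar instance with exact gradients
\begin{equation}\label{eq:inst}
f_k(z)=\tfrac\gamma2z^2,\quad z_k(1)=1,\qquad\qquad f_i(z)=\tfrac12z^2,\quad z_i(1)=0\quad(i\ne k).
\end{equation}
Here $z^*=0$, $\Delta=1$ and $K=2\gamma/(\bar\lambda\eta)$, which is of order $\min\{\gamma,n\}/\eta$.

\begin{theorem}\label{thm:switch}
There is an absolute constant $C_0$ with the following property. Consider \eqref{eq:inst} under Assumptions~\ref{as:cost} and~\ref{as:y}, and suppose that $K\ge C_0\theta\ln\Lambda$. Let $\sigma\in\{0,1\}^n$ be admissible, and let every agent $i\ne k$ use $\sigma_i$ at all times. Then
\begin{equation}\label{eq:lower}
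\max_i\E|z_i(t)-z^*|^2\ge e^{K/30}/t^4\qquad\text{for all }t\ge100\,\theta K
\end{equation}
in each of the following cases.
\begin{itemize}
\item[1)] Agent $k$ uses $\sigma_k$ at all times except one, suitably chosen.
\item[2)] $w_{kk}\ge1/2$, and agent $k$ switches once, at a suitably chosen time, from $1-\sigma_k$ to $\sigma_k$.
\item[3)] $w_{kk}\ge1/2$, and agent $k$ chooses its order at each time by an independent fair coin.
\end{itemize}
\end{theorem}

Thus the settling time is $e^{\Omega(K)}$, whereas it is at most $\Lambda^C$ for the constant signal $\sigma$. In cases 2) and 3), both orders available to agent $k$ are covered by Theorem~\ref{thm:fixed}. If all self-weights are at least $1/2$, then Theorem~\ref{thm:any} gives a matching bound. The worst settling time over all signals is then $e^{\Theta(K)}$, and one switch already attains this order of the exponent.

\subsection{Analysis}

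We first isolate the part of the error that the algorithm forgets slowly. The next lemma allows complex $B_i$ for use in Section~\ref{sec:half}. In it, $K\ge2$ may be any upper bound on the $|B_i|$, with $N$ defined accordingly.

\begin{lemma}\label{lem:res}
Let $d=1$, $\xi\equiv0$, $\bar B=2$ and $K_0\le4$. Suppose that \eqref{eq:rec} holds for $t\ge T$, where $T\ge N$, and put $\hat e(t)=(t-1)(t-2)e(t)$. Then $\res=\lim_{t\to\infty}\av{\hat e(t)}$ exists, and
\[
|\res-\av{\hat e(T)}|\le\tfrac12\|\hat e(T)\|_1,\qquad\sup_{t\ge T}\|\hat e(t)\|_1\le6\theta\|\hat e(T)\|_1 .
\]
\end{lemma}

\pf{Lemma~\ref{lem:res}}
Let $\hat\delta=(I-\Pi)\hat e$ and $a=\|\hat e(T)\|_1$. Relations \eqref{eq:mean} and \eqref{eq:dis} remain valid for complex $B_i$. Multiplying them by $t(t-1)$ and using $4\theta/(t-2)\le0.03$ gives
\[
\av{\hat e(t+1)}=\av{\hat e(t)}-\frac{\av{B\hat\delta(t)}}{t-2},\qquad
\tn{\hat\delta(t+1)}\le\tn{\hat\delta(t)}-0.9\|\hat\delta(t)\|_1+\frac{16\theta|\av{\hat e(t)}|}{t-2}.
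\]
Fix $T'\ge T$ and put $V=K\sum_{t=T}^{T'}\|\hat\delta(t)\|_1/(t-2)$. By the first relation, $V$ bounds the total variation of $\av{\hat e(t)}$ on $[T,T'+1]$. Divide the second relation by $t-2$ and sum. Since $\tn{\hat\delta(T)}\le4\theta a$ and $T-3\ge98\theta K$,
\[
0.9V\le\frac{\theta K}{T-3}\big(4a+16(a+V)\big)\le\frac{20a+16V}{98}.
\]
Hence $V\le a/2$ for every $T'$. This proves the existence of $\res$ and the first bound. The second relation now gives $\tn{\hat\delta(t+1)}\le(1-0.45/\theta)\tn{\hat\delta(t)}+a/8$. By induction $\tn{\hat\delta(t)}\le4\theta a$, which gives the second bound.
\done

We call $\res$ the \emph{residue} of the trajectory. It is linear in the trajectory. If the recursion holds from time $N$ on, the lemma gives
\begin{equation}\label{eq:res}
\|e(t)\|_1\ge|\res|/(2t^2),\qquad t\ge N .
\end{equation}
It remains to produce a large residue. We show that agent $k$ overshoots, and that at some time during the overshoot the residue is sensitive to its order. Below, $\1_k$ is the $k$th coordinate vector.

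\begin{lemma}\label{lem:grow}
In instance \eqref{eq:inst}, suppose that $\sigma(t)\in[0,1]^n$ is admissible for every $t$. Then $|x_k(t)|\ge4^{t-2}\eta/2$ for $2\le t\le K/20$.
\end{lemma}

\pf{Lemma~\ref{lem:grow}}
The map $x(t)\mapsto x(t+1)$ is linear. Its $j$th column is $(1-\sigma_j\kappa_j)W\1_j-(1-\sigma_j)\kappa_j\1_j$, where $\sigma_j=\sigma_j(t)$ and $\kappa_j=\alpha(t)H_j/y_j(t)$. The absolute values in this column sum to at most $1+\kappa_j$.

Write $\kappa=\kappa_k$ and $w=w_{kk}$, and suppose that $\kappa\ge2$. The diagonal entry of column $k$ is $-A$, where $A=\kappa(1-\sigma_k+\sigma_kw)-w$. The other entries have absolute sum $A'=|\sigma_k\kappa-1|(1-w)$. If $\sigma_k=0$, then $A=\kappa-w$ and $A'=1-w$. If $w\ge1/2$, then $A\ge w(\kappa-1)$ and $A'\le(1-w)(\kappa-1)$. In both cases $A\ge A'$ and $A\ge(\kappa-1)/2$.

At $t=1$ we have $\kappa\ge2$ and $x(1)=y_k(1)\1_k$, with $\eta\le y_k(1)\le1$. So $|x_k(2)|\ge\eta/2$, and
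\begin{equation}\label{eq:cone}
\sum_{j\ne k}|x_j(t)|\le2|x_k(t)|
\end{equation}
holds at $t=2$. Suppose that it holds at some $t\in[2,K/20]$. Then $\kappa=K/t\ge20$ and $\kappa_j\le\kappa/16$ for $j\ne k$. The columns $j\ne k$ contribute to $x(t+1)$ a vector of absolute sum at most $2(1+\kappa/16)|x_k(t)|\le A|x_k(t)|/2$. Let $p$ be the part of this sum in coordinate $k$, and let $p'$ be the rest. Then
\[
|x_k(t+1)|\ge A|x_k(t)|-p\ge4|x_k(t)|,\qquad\sum_{j\ne k}|x_j(t+1)|\le A|x_k(t)|+p'\le2\big(A|x_k(t)|-p\big).
\]
So \eqref{eq:cone} holds at $t+1$, and the lemma follows by induction.
\done

Fix an admissible $\sigma\in[0,1]^n$. Let $\ell_t(v)$ be the residue of the solution of $e(\tau+1)=(S-MB/\tau)e(\tau)$, $\tau\ge t$, that starts from $e(t)=v$. Put $u=\1_k/\pi_k$, so that $\av u=\|u\|_1=1$, and let $J=\lfloor K/80\rfloor$.

\begin{proposition}\label{prop:sens}
In instance \eqref{eq:inst}, if $K\ge C_0\theta\ln\Lambda$ with $C_0$ sufficiently large, then $|\ell_{\tau+1}((I-S)u)|>3^{-J}/4$ for some integer $\tau\in[2J,4J)$.
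\end{proposition}

\pf{Proposition~\ref{prop:sens}}
Write $a_t=\ell_t(u)$ and $b_t=\ell_{t+1}((I-S)u)$. Lemma~\ref{lem:res} with $T=N$ gives $a_N\ge(N-1)(N-2)/2\ge1$.

For a real polynomial $p(s)=\sum_{t=1}^Np_ts^{t-1}$, the solution of \eqref{eq:aux} with $v(t)=p_tu$ has residue $\sum_tp_ta_t$. Proposition~\ref{prop:key} and Lemma~\ref{lem:res} with $T=N^6$ give
\begin{equation}\label{eq:dual}
\Big|\sum_tp_ta_t\Big|\le P_0\Big(\max_{\mathcal A}|p|+e^{-N}\sum_t|p_t|\Big),\qquad P_0=2N^{25}\sqrt{n/\eta}\le\Lambda^C .
\end{equation}
In particular $|a_t|\le4P_0$ for $t\le N$.

We transfer the lower bound on $a_N$ to an early time by approximating a monomial, as in \cite{newman,sv}. Let $L=N-3J$, let $Y$ be a sum of $L$ independent uniform signs, and let $\mathsf T_j$ be the Chebyshev polynomials. Substituting $s=\cos\phi$ shows that $s^L=\E\,\mathsf T_{|Y|}(s)$. Define
\[
q(s)=\sum_{j\le J}\Pr(|Y|=j)\,\mathsf T_j(s),\qquad p(s)=s^{3J-1}\big(s^L-q(s)\big).
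\]
By the recursion $\mathsf T_{j+1}=2s\mathsf T_j-\mathsf T_{j-1}$, the coefficients of $q$ have absolute sum at most $3^J$. On $[0,1]$ we have $|\mathsf T_j|\le1$. All zeros of $\mathsf T_j$ are real and less than $1$, so for $|s-1|\le r$ and $j\le N$,
\[
|\mathsf T_j(s)|\le\mathsf T_j(1+r)\le\cosh\big(j\sqrt{2r}\big)\le3 .
\]
Hoeffding's inequality now gives $\max_{\mathcal A}|p|\le9\Pr(|Y|>J)\le18e^{-J^2/(2N)}$. Substituting in \eqref{eq:dual},
\[
1\le a_N\le P_0\Big(18e^{-J^2/(2N)}+e^{-N}(1+3^J)\Big)+3^J\max_{3J\le t\le4J}|a_t| .
\]
Since $J^2/N\ge K/(C\theta)$, the first term is at most $1/2$ when $C_0$ is large. So $|a_{t_1}|\ge3^{-J}/2$ for some $t_1\in[3J,4J]$.

Finally, $Bu=Ku$ and $Mu=u-\sigma_k(I-S)u$. The identity $a_t=\ell_{t+1}((S-MB/t)u)$ therefore reads
\[
a_t=(1-K/t)\,a_{t+1}+(\sigma_kK/t-1)\,b_t .
\]
For $t\le4J$ we have $K/t\ge20$ and $|\sigma_kK/t-1|\le K/t-1$. So $|b_t|\le|a_{t+1}|/2$ implies $|a_t|\ge9|a_{t+1}|$. If $|b_t|\le3^{-J}/4$ held throughout $[2J,4J)$, then $J$ backward steps from $t_1$ would give $|a_{t_1-J}|\ge3^J/2$. For large $C_0$ this exceeds $4P_0$, a contradiction.
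\done

\pf{Theorem~\ref{thm:switch}}
Let $\sigma\in[0,1]^n$ be admissible, and take $\tau$ from Proposition~\ref{prop:sens}. Let the agents $i\ne k$ always use $\sigma_i$. Let agent $k$ use any admissible values before $\tau$, the value $j\in\{0,1\}$ at $\tau$, and $\sigma_k$ afterward. Denote the two trajectories by $e^j$ and their residues by $\res^j$. They agree up to time $\tau$, and by \eqref{eq:rec},
\[
e^1(\tau+1)-e^0(\tau+1)=\frac{Kx_k(\tau)}{n\tau}(I-S)u .
\]
Lemma~\ref{lem:grow} applies to $x_k(\tau)$, which depends only on the signal before $\tau$. With Proposition~\ref{prop:sens}, it gives for large $C_0$
\begin{equation}\label{eq:gap}
|\res^1-\res^0|\ge\frac{20}n\cdot\frac{4^{2J-2}\eta}2\cdot\frac{3^{-J}}4\ge5^J .
\end{equation}

1) Let agent $k$ use $\sigma_k$ before $\tau$. One of the two signals is constant. By \eqref{eq:data}, Proposition~\ref{prop:key} and \eqref{eq:res}, its residue has modulus at most $\Lambda^C\le5^J/2$. The other signal deviates only at $\tau$, and its residue has modulus at least $5^J/2$.

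2) Let agent $k$ use $1-\sigma_k$ before $\tau$. Both signals switch exactly once. By \eqref{eq:gap}, one of them has a residue of modulus at least $5^J/2$.

3) Replace $\sigma_k$ by $1/2$, and use this value before $\tau$ as well. The update matrices of the random trajectory $e$ are independent, and each is affine in the corresponding coin. Thus $\E[e(t)\mid\sigma_k(\tau)=j]=e^j(t)$, and $\E\|e(t)\|_1\ge\frac12(\|e^0(t)\|_1+\|e^1(t)\|_1)$.

In all three cases, \eqref{eq:res} yields $\E\|e(t)\|_1\ge5^J/(4t^2)$ for $t\ge N$. By Jensen's inequality, $\max_i\E|e_i(t)|^2\ge25^J/(16t^4)$. Since $(\ln25)/80>1/30$, this implies \eqref{eq:lower} for large $C_0$.
\done

\subsection{Two Special Cases}\label{sec:cases}

Both examples below use the standard initialization $y(1)=\1$. The first shows that the separation needs no imbalance in the network.

\begin{corollary}\label{cor:ds}
Let $W$ be doubly stochastic with all $w_{ii}\ge1/2$ and $\theta=o(n/\ln n)$, for example $W=\frac12(I+\frac1n\1\1^\top)$. In instance \eqref{eq:inst} with $\gamma=n$, each of the $2^n$ fixed assignments of orders has settling time $n^{O(1)}$. The largest settling time with one switch by one agent is $e^{\Theta(n)}$.
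\end{corollary}

\pf{Corollary~\ref{cor:ds}}
Here $\eta=1$ and $n\le K\le2n$, so Theorems~\ref{thm:any}--\ref{thm:switch} apply for large $n$. The displayed matrix has $\theta\le\lceil\log_22n\rceil$.
\done

The second shows that it needs no ill-conditioning of the costs. Let $n=2m$. Every agent sends to all of $m+1,\dots,2m$. In addition, for each $i\le m$, agents $i$ and $m+i$ send to $i$. All out-degrees equal $m+1$, and we use the usual weights $1/(m+1)$.

\begin{corollary}\label{cor:dir}
On this graph, in instance \eqref{eq:inst} with $k=1$ and $\gamma=16$, gradient-push and push-gradient both have settling time $n^{O(1)}$. If all agents run push-gradient, except that agent $1$ uses the other order in one suitable iteration, then the settling time is $e^{\Omega(n)}$.
\end{corollary}

\pf{Corollary~\ref{cor:dir}}
Direct calculation gives $W\1=n\pi$, where $\pi_i=1/(m(m+1))$ and $\pi_{m+i}=1/(m+1)$ for $i\le m$. For $t\ge1$ we have $[W^t]_{m+i,j}=\pi_{m+i}$ and $|[W^t]_{ij}-\pi_i|\le(m+1)^{-t}$, so $\theta\le3$. Also $K=16(m+1)/\bar\lambda=\Theta(n)$. Theorems~\ref{thm:fixed} and~\ref{thm:switch} give the two claims about push-gradient.

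For gradient-push, note that $\|BS\|_1=\max_j\sum_iB_iw_{ij}\le18$. Regroup a product of matrices $S(I-B/t)$ into factors $(I-B/t)S$, each of norm at most $1+18/t$. This shows that \eqref{eq:P} holds with $P=(1+K)N^{36}$.
\done

\section{Small Self-Weights}\label{sec:half}

Theorem~\ref{thm:fixed} restricts the self-weights only for agents that step first. This asymmetry between the two orders is real, and the value $1/2$ is the best possible.

\begin{theorem}\label{thm:half}
Let $0<w<1/2$. For every sufficiently large integer $m$ there is a scalar instance with three agents, exact gradients and $y(1)=3\pi$, satisfying Assumption~\ref{as:cost}, with the following properties. All self-weights are at least $w$, the curvatures differ by a factor of at most $4$, $\Delta=1$, $K=\Theta(m)$, and $\Lambda\le m^3$. Push-gradient has settling time at most $m^C$, whereas gradient-push satisfies
\[
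\max_i|z_i(t)-z^*|^2\ge(3/2-w)^m/t^4\qquad\text{for all }t\ge m^2 .
\]
\end{theorem}

\subsection{Analysis}

We perturb a symmetric instance that has a negative eigenvalue and an explicit conserved quantity.

\pf{Theorem~\ref{thm:half}}
Put $\rho=1/2-w$ and $\nu=\rho/(m-2)$. Take $f_i(z)=H_iz^2/2$ and $z(1)=(1,-1,0)$, with
\[
W=\begin{bmatrix}w&1/2&\nu/2\\1/2&w&\nu/2\\\rho&\rho&1-\nu\end{bmatrix},\qquad
(H_1,H_2,H_3)=\Big(\frac{m(1+\varepsilon)}2,\frac{m(1-\varepsilon)}2,m-2\Big),
\]
where $\varepsilon\in[-1/2,1/2]$ will be chosen below. Then
\[
\pi=\frac{(1,1,2m-4)}{2m-2},\qquad\eta=\frac3{2m-2},\qquad B=\mathrm{diag}\big(m(1+\varepsilon),m(1-\varepsilon),1\big).
\]
Every entry in the third row of $W$ is at least $\rho$. Hence $|[W^t]_{ij}-\pi_i|\le2(1-\rho)^t$ and $\theta\le\lceil\ln(8m)/\rho\rceil$. This gives the stated bounds on the parameters for large $m$, and Theorem~\ref{thm:fixed} gives the claim for push-gradient.

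Gradient-push is the recursion $x(t+1)=W(I-B/t)x(t)$ with $x(1)=\eta(1,-1,0)$. Consider it for all complex $|\varepsilon|\le1$. We have $\bar B=2$, $K_0\le4$ and $|B_i|\le2m$. So Lemma~\ref{lem:res} applies with $N=\lceil200\theta m\rceil\le m^2$, and it defines a residue $\res(\varepsilon)$. For large $m$,
\begin{equation}\label{eq:disc}
|\res(\varepsilon)|\le2N^2\prod_{t<N}(1+2m/t)\le2N^2(eN)^{2m}\le2^{m^2}.
\end{equation}

Define
\[
\Psi(t)=(t-1)\Big[(t-m)\big(x_1(t)+x_2(t)+x_3(t)\big)+x_3(t)/\nu\Big].
\]
With $v=(I-B/t)x(t)$, substituting $x(t+1)=Wv$ gives
\begin{equation}\label{eq:cons}
\Psi(t+1)=t(t-1)(v_1+v_2)+t(t-m+1/\nu)v_3=\Psi(t)-m\varepsilon(t-1)\big(x_1(t)-x_2(t)\big).
\end{equation}
At $\varepsilon=0$, step $t$ multiplies $x_1-x_2$ by $\rho(m-t)/t$. Therefore $x_1(t)-x_2(t)=2\eta\rho^{t-1}\binom{m-1}{t-1}$. These terms are all nonnegative, so they cannot cancel.

Each $\Psi(t)$ is a polynomial in $\varepsilon$. By Lemma~\ref{lem:res}, these polynomials are uniformly bounded on the unit disc and converge to $3\res(\varepsilon)$. By Vitali's theorem, $\res$ is holomorphic in the open disc and the derivatives at $0$ converge. Summing \eqref{eq:cons} from $\Psi(1)=0$, we find
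\[
\res'(0)=-\frac{2\eta m}3\sum_{j\ge0}j\rho^j\binom{m-1}j=-m\rho(1+\rho)^{m-2}.
\]
Let $p$ be the Taylor polynomial of $\res$ of degree $m^2$. By \eqref{eq:disc} and Cauchy's estimates, $|\res-p|\le1$ on $[-1/2,1/2]$. Bernstein's inequality gives $|p'(0)|\le2m^2\max_{[-1/2,1/2]}|p|$.\footnote{A polynomial $q$ of degree at most $j$ satisfies $|q'(0)|\le j\max_{[-1,1]}|q|$.} So for large $m$, some real $\varepsilon\in[-1/2,1/2]$ satisfies
\[
|\res(\varepsilon)|\ge\frac{\rho(1+\rho)^{m-2}}{2m}-1\ge2(1+\rho)^{m/2}.
\]
Since $1+\rho=3/2-w$, the theorem follows from \eqref{eq:res}.
\done

\section{Concluding Remarks}

For quadratic costs on fixed graphs with stationary push-sum weights, free switching preserves the $O(1/t)$ rate, as Lin and Liu expected. It does not preserve the time needed to settle. Fixed admissible orders recover from their overshoot in polynomial time, while one deviation can cost $e^{\Omega(K)}$ iterations on networks that mix fast relative to $K$. For this stepsize, any error bound that holds uniformly over switching signals must therefore be exponential in $K$. The same is true of any bound for gradient-push that covers arbitrary weights. These two conclusions extend to every larger model that contains our instances, including smooth strongly convex costs over time-varying graphs.

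The polynomial bound is more specific. It uses quadratic costs, the exact form of the stepsize and Assumption~\ref{as:y}, and it describes a cancellation in exact arithmetic. We have not determined how much of it survives when the push-sum weights reach their limit only asymptotically. The best degree of the polynomial and the best constant in the exponent also remain open.

\end{document}
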